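# How Much Fringe Is Enough? Limits of Saturation in Core-Fringe Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A network measured around a core set of nodes usually comes with a much larger fringe. Benson and Kleinberg found that link prediction on the core often saturates as fringe nodes are added, so that most of the fringe could be discarded. We determine how far this finding can be turned into a guarantee. For a core of $n$ nodes, we ask how many fringe nodes must be kept, in the worst case and without reweighting, to match the accuracy of the whole fringe. The nodes may be chosen with full knowledge of the test edges.

The answer is finite for both of the scores they study. For common neighbors it is $n^{(1/2+o(1))n^2}$, and it remains $n^{\Theta(n^2)}$ if we accept any fixed loss of accuracy below $1/2$. For Jaccard similarity it eventually exceeds every computable function of $n$, even if we accept a loss of $0.03$.

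## 1 Introduction

Once data has been collected, it is natural to ask how much of it is needed. In network analysis, the question arises from the way that measurements are made. Recording the interactions of a *core* group also reveals a *fringe* of outsiders, who may outnumber the core by orders of magnitude.

Benson and Kleinberg [4] studied how the fringe affects link prediction within the core. They ordered the fringe nodes, added them in turn, and tracked the accuracy of the common neighbors and Jaccard scores. Many of their curves level off early, and they noted that much of the data could then be dropped. On the theoretical side, they proved that a signal-to-noise ratio saturates in a small-world lattice. They also proved that in a block model it can fall until *enough* fringe is included, and rise afterwards.

These results concern particular models and orderings. They leave open whether a good ordering would make every network saturate early. There is reason to hope so: the scores depend on only $O(n^2)$ counts, and accuracy depends only on the order of the scores.

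**The present work: Worst-case saturation.** Let $\mathrm{acc}(S)$ be the accuracy obtained from a subset $S$ of the fringe $F$. The *$\varepsilon$-saturation point* of a network is the least $|S|$ with $\mathrm{acc}(S)\ge \mathrm{acc}(F)-\varepsilon$. No ordering can reach this level sooner. We write $\mathrm{Sat}^{\mathrm{CN}}_\varepsilon(n)$ and $\mathrm{Sat}^{\mathrm J}_\varepsilon(n)$ for its supremum over networks with $n$ core nodes, under the two scores. Comparing against the best subset instead of $F$ gives the same suprema, since that subset is the whole fringe of another network.

**How late can saturation occur?** Both suprema are finite (Proposition 4). For common neighbors, we find the exponent up to lower-order terms.

**Theorem 1 (Exact saturation).** $\mathrm{Sat}^{\mathrm{CN}}_0(n)=n^{(1/2+o(1))n^2}$. *The lower bound is attained by networks with $\mathrm{acc}(F)=1$ and no training edges inside the core.*

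One might suspect that this is only the cost of getting the last comparison right. In fact, a bound of the same form can apply to any constant improvement over guessing.

**Theorem 2 (No early gain).** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some network with $n$ core nodes has the following property under common neighbors: $\mathrm{acc}(F)=1$, but $\mathrm{acc}(S)\le 1/2+\varepsilon$ whenever $|S|\le n^{cn^2}$. Its core training graph consists of two cliques.*

Thus $\mathrm{Sat}^{\mathrm{CN}}_\varepsilon(n)=n^{\Theta(n^2)}$ for each fixed $0\le\varepsilon<1/2$. Jaccard similarity differs from common neighbors only by a normalization, yet it admits no computable bound at all.

**Theorem 3 (No computable saturation bound).** *For every computable $g:\mathbb N\to\mathbb N$ and all large $n$, some network with $n$ core nodes has the following property under Jaccard similarity: $\mathrm{acc}(F)=39/64>0.609$, but $\mathrm{acc}(S)\le 0.579$ whenever $|S|\le g(n)$. Its core training graph is a clique minus a matching.*

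The reason for the difference is that comparing counts imposes linear conditions on the numbers of fringe nodes of each kind, whereas comparing ratios can multiply those numbers.

## 2 Saturation in core-fringe networks

**Evaluating a subset of the fringe.** We use the framework of [4]. Core pairs that are not training edges are *candidates*. They are split into two nonempty sets, the *positives* (test edges) and the *negatives*. Fringe nodes have neighbors only in the core $C$. Given $S\subseteq F$, a candidate $\{u,v\}$ receives the score
$$|N(u)\cap N(v)|\qquad\text{or}\qquad |N(u)\cap N(v)|\,/\,|N(u)\cup N(v)|$$
in the training graph induced on $C\cup S$, with $0/0=0$. Then $\mathrm{acc}(S)$ is the probability that a uniform positive outscores an independent uniform negative. Ties count one half; Section 5 explains why this choice is immaterial.

We describe a fringe by *types*. A type has a neighborhood in $C$ and a *supply*, its number of nodes in $F$. A subset $S$ gives a vector $x$, where $x_\tau$ is the number of nodes of type $\tau$ that it keeps. We often use the name of a type for this number. Types with empty neighborhoods affect no score and may be deleted afterwards.

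**Tools.** Call a random variable or a list *$\delta$-spread* if no value has probability, or frequency, above $1-\delta$. We use four published results.

* **(A)** (Alon and Vũ [1].) Some invertible $m\times m$ zero-one matrix has an inverse with an entry of absolute value $m^{(1/2+o(1))m}$.
* **(B)** (Vapnik and Chervonenkis [13].) For each $\eta>0$ there is $c_\eta$ with the following property. For any finitely supported distribution on $\mathbb R^d$ and any $M\ge c_\eta d$, some list of $M$ points of the support gives every slab $\{w: a\le\langle\lambda,w\rangle\le b\}$ a frequency within $\eta$ of its probability. We call this list an *$\eta$-sample*.
* **(C)** (Kolmogorov and Rogozin [11].) A sum of $R$ independent, $\delta$-spread integer random variables takes each value with probability $O(1/\sqrt{\delta R})$.
* **(D)** (Davis, Putnam, Robinson and Matiyasevich; see [9].) Every computably enumerable subset of $\mathbb N^2$ is a projection of the set of nonnegative integer zeros of an integer polynomial.

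**Proposition 4 (Some amount is enough).** $\mathrm{Sat}^{\mathrm{CN}}_0(n)$ *and* $\mathrm{Sat}^{\mathrm J}_0(n)$ *are finite.*

*Proof.* There are finitely many ways to split the core pairs into training edges, positives and negatives. Fix one. Accuracy is a function of the vector in $\mathbb N^{2^n}$ that counts the fringe nodes with each neighborhood, and it takes finitely many values. By Dickson's lemma, each level set has finitely many coordinatewise minimal elements. The vector of $F$ dominates one of those in its own level set. ∎

## 3 Common neighbors analysis

### 3.1 Matching the accuracy exactly

The upper bound is a standard decomposition argument from integer programming, as in [6].

**Lemma 5 (Preserving the ranking).** *For large $n$, every fringe has a subset of at most $n^{n^2/2}$ nodes that orders the candidates in the same way, ties included.*

*Proof.* Sort the $N\le n^2/2$ candidates by their scores under $F$, and let $h\in\mathbb N^{N-1}$ list the consecutive differences. With one type per neighborhood, $h=g_0+\sum_\tau x_\tau g_\tau$. Here $g_\tau\in\{0,\pm1\}^{N-1}$, and the core contributes $g_0$ with $\|g_0\|_\infty\le n-2$. Put $\sigma_i=\min(h_i,1)$.

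Let $G$ have the columns $g_\tau$, the columns $-e_i$ for $h_i>0$, and a last column $g_0-\sigma$. Then $\hat x=(x,(h_i-1)_{h_i>0},1)$ satisfies $G\hat x=0$. Any integer solution $x'$ with $0\le x'\le\hat x$ and last coordinate $1$ describes a subset whose consecutive differences have the signs $\sigma$.

Write $\hat x=\sum_j\lambda_jr_j$ as a nonnegative combination of at most $2^n+N$ extreme rays of the cone $\{z\ge0:Gz=0\}$. By Cramer's rule and Hadamard's inequality, we may take each $r_j$ integral, with at most $N$ nonzero entries, each at most $nN^{N/2}$. If some $r_j$ with $\lambda_j\ge1$ has a nonzero last coordinate, take $x'=r_j$. Otherwise take $x'=\hat x-\sum_j\lfloor\lambda_j\rfloor r_j$. In either case
$$\|x'\|_1\le(2^n+N)\,Nn\,(n^2/2)^{n^2/4}\le n^{n^2/2}.\qquad∎$$

For the lower bound, we first turn perfect accuracy into linear inequalities. For a core pair $e$, let $c_x(e)$ be the sum of $x_\tau$ over the types adjacent to both ends of $e$. A *group* consists of two nonempty sets $(P,Q)$ of core pairs, and is either *weak* or *strict*. It requires $c_x(e)\ge c_x(e')$, respectively $c_x(e)>c_x(e')$, for all $e\in P$ and $e'\in Q$. Groups are *separated* if all their sets are disjoint and the endpoints of one group span no pair of another.

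**Lemma 6 (Encoding inequalities).** *Suppose that a nonempty family of separated groups has a nonnegative integer solution $x^*$. Then there is a network on the same core, with no core training edges and $\mathrm{acc}(F)=1$, in which $\mathrm{acc}(S)=1$ implies $|S|\ge\|x\|_1$ for some nonnegative integer solution $x$.*

*Proof.* The negatives are the pairs in the sets $Q$, and all other pairs are positive. Give the types supplies $x^*$, choose a large integer $t$, and add:

* for each group, $t-\max_{e\in Q}c_{x^*}(e)$ nodes adjacent to all its endpoints;
* for each pair in the set $P$ of a weak group, one node adjacent to that pair alone;
* for each pair in no group, $t+1$ nodes adjacent to that pair alone.

Under $F$, negatives score at most $t$ and positives at least $t+1$. Under any $S$, nodes of the first kind add the same amount to all pairs of a group. Nodes of the second kind add at most one, and only in weak groups. So if $\mathrm{acc}(S)=1$, the multiplicities of the original types satisfy every group. ∎

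**Lemma 7 (Amplifier).** *There are an $m\times m$ zero-one matrix $A$ and a rational vector $\alpha\ge0$, with $\alpha_1=1$ and $\alpha_m=W=m^{(1/2+o(1))m}$, such that $Ax$ is a constant vector if and only if $x\in\mathbb R\alpha$.*

*Proof.* Take $B$ of order $m-1$ from (A), with $|(B^{-1})_{ij}|=W$. The kernel of $[e_j\mid B]$ is spanned by $(1,-B^{-1}e_j)$. Move the column whose coefficient is $\pm W$ to the end, and append a zero row. Finally, complement each column with a negative coefficient. Modulo constant vectors, this negates the column. ∎

An amplifier spends $m$ constraints on one multiplication by $W$. We next show that the $m^2$ pairs between two sets of core nodes can perform almost $2m$ separate multiplications by $W$, which we can then connect in series.

*Proof of Theorem 1.* Lemma 5 gives the upper bound. For the lower bound, let $r=\lfloor\log n\rfloor$ and $m=\lfloor n/(r+3)\rfloor$. Take disjoint sets of core nodes $V_1,\dots,V_r,L,R$, each identified with $[m]$. A *block* is a pair $\beta=(a,b)$ with $1\le a<b\le r$. Also take disjoint pairs of fresh core nodes, one pair $e_\beta$ for each block and one pair $e_*$.

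*Types.* In block $(a,b)$, a rectangle $I\times J\subseteq[m]^2$ defines a type adjacent to the copies of $I$ in $V_a$ and $L$, and to the copies of $J$ in $V_b$ and $R$. Let $A_i$ be the support of column $i$ of $A$. Each block has these types:

* the rectangles $A_i\times A_j$, with multiplicities $X_{ij}$, omitting the four with $i,j\in\{1,m\}$, for which we put $X_{ij}=0$;
* the rectangles $\{i\}\times[m]$ and $[m]\times\{j\}$, with multiplicities $\rho_i$ and $\sigma_j$;
* a type $t_\beta$ adjacent to $e_\beta\cup e_*$.

The counts on $V_a\times V_b$ form the matrix
$$Y_\beta=AXA^{\mathsf T}+\rho\mathbf 1^{\mathsf T}+\mathbf 1\sigma^{\mathsf T},$$
and the counts on $L\times R$ form $\sum_\beta Y_\beta$.

*Multiplications.* Impose the weak groups $(\{e_\beta\},V_a\times V_b)$ and $(L\times R,\{e_*\})$. They say that every entry of $Y_\beta$ is at most $t_\beta$, and that every entry of $\sum_\beta Y_\beta$ is at least $\sum_\beta t_\beta$. Hence each $Y_\beta$ is constant.

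By Lemma 7, the vectors $A^{\mathsf T}w$ with $w\perp\mathbf 1$ fill $\alpha^\perp$. Therefore $f^{\mathsf T}Xf'=0$ for all $f,f'\perp\alpha$. Take $f=e_m-We_1$ and $f'=e_j-\alpha_je_1$, and then exchange them. Since the corners of $X$ vanish,
$$X_{mj}=WX_{1j}\quad\text{and}\quad X_{jm}=WX_{j1}\qquad(1<j<m).$$
Over all blocks, we obtain $\ell=r(r-1)(m-2)$ equations $\mathrm{out}_s=W\,\mathrm{in}_s$ on $2\ell$ distinct types.

*Connections.* Take fresh sets $U_1,\dots,U_4$ of $\lceil\sqrt\ell\rceil$ core nodes each. For large $n$, all the fresh nodes together number at most $m$, so they fit in the core. Choose distinct pairs $f_s\in U_1\times U_2$ and $f'_s\in U_3\times U_4$ for $s\le\ell$. Add $f_s$ to the neighborhood of $\mathrm{in}_s$, and for $s>1$ add $f_s'$ to that of $\mathrm{out}_{s-1}$.

The strict groups $(\{f_s\},\{f_s'\})$ say that $\mathrm{in}_1>0$ and $\mathrm{in}_s>\mathrm{out}_{s-1}$. All our groups are separated, and every nonnegative integer solution has
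$$\mathrm{out}_\ell\ge W^\ell=m^{(1/2+o(1))r^2m^2}=n^{(1/2+o(1))n^2}.$$

*Feasibility.* In each block take $X=\alpha y^{\mathsf T}+z\alpha^{\mathsf T}$, where $y,z\ge0$ vanish in coordinates $1$ and $m$. Then $X_{1j}=y_j$ and $X_{j1}=z_j$, so we may set $\mathrm{in}_s=(2W)^s$. As $A\alpha$ is constant, each entry of $AXA^{\mathsf T}$ is a row term plus a column term. Suitable $\rho,\sigma\ge0$ make $Y_\beta$ constant, and we let $t_\beta$ be that constant. Clear denominators and apply Lemma 6. ∎

### 3.2 Improving on a random guess

In the network above, a small subset may violate one connection and lose almost no accuracy. For Theorem 2, any violation must disturb a constant fraction of the counts, and the number of constraints may grow only by a constant factor. An error-correcting code suggests itself, but encoding dense equations produces large coefficients, which a simple graph cannot represent. We follow Spielman's recursion [12] and control the coefficients with carry variables.

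A *small form* is a linear form with integer coefficients in $[-2,2]$.

**Lemma 8 (Spreading a violation).** *Let $\delta=10^{-7}$, let $k$ be a power of two, and let $B$ be a list of $k$ small forms in variables $x$. There is a list $B^*$ of $4k$ small forms, in $x$ and at most $3k$ new variables, such that:*

1. *every integer zero of $B$ extends to an integer zero of $B^*$;*
2. *at any real point where $B$ does not vanish, at least $\delta k$ forms of $B^*$ are nonzero.*

*Proof.* For $k\le1/\delta$, pad $B$ with zero forms. For larger $k$, we first show how to *compress* a list of $k$ small forms to a list of $k/2$.

Throw each form five times, independently and uniformly, into $b=k/32$ buckets. For $1\le j\le\delta k$, the probability that some $j$ forms occupy at most $3j$ buckets is at most
$$\binom kj\binom b{3j}\Big(\frac{3j}b\Big)^{5j}\le(10^6j/k)^j\le10^{-j}.$$
Fix an outcome in which this never happens. Then the $5j$ throws of any $j\le\delta k$ forms hit at least $j$ buckets exactly once. So if exactly $j\le\delta k$ forms are nonzero at a point, at least $j$ bucket sums are nonzero there.

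Write the sum in a bucket of load $\lambda\ge1$ as $\sum_{t=0}^T2^ta_t$, where the forms $a_t$ have coefficients $0,\pm1$ and $T\le\log_2(2\lambda+1)$. Replace it by the small forms
$$a_t+w_{t-1}-2w_t\qquad(0\le t\le T),$$
with new variables $w_0,\dots,w_{T-1}$ and $w_{-1}=w_T=0$. Their combination with weights $2^t$ is the bucket sum, so one of them is nonzero whenever that sum is. If the bucket sum vanishes at an integer point, the integers $w_t=-\sum_{s>t}2^{s-t-1}a_s$ make them all vanish. The average load is $160$, so by concavity there are at most $b(1+\log_2 321)<k/2$ forms in all. Pad them to $k/2$.

Now let $B_1$ be the compression of $B$, let $B_2=B_1^*$ by induction, and let $B_3$ be the compression of $B_2$. The list $B^*=(B,B_2,B_3)$ has $k+2k+k$ forms and at most $k/2+3k/2+k$ new variables. Each step preserves property 1.

For property 2, suppose that $B$ has at least one but fewer than $\delta k$ nonzero forms. Then $B_1$ does not vanish, so $B_2$ has $j\ge\delta k/2$ nonzero forms. If $j<\delta k$, then $B_3$ has at least $j$ more. ∎

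From here on, $k$ is a large power of two and $W=k^{(1/2+o(1))k}$ comes from Lemma 7. The constants $\delta_1,\delta_2>0$ below are absolute.

**Lemma 9 (Robust amplifier).** *There is a zero-one matrix $D$ with $O(k)$ rows, and with two columns named* in *and* out, *such that:*

1. *$Dx$ is constant for some nonnegative integer $x$ with $x_{\rm in}>0$;*
2. *$Dx$ is $\delta_1$-spread whenever $x_{\rm out}\ne Wx_{\rm in}$.*

*Proof.* Apply Lemma 8 to the $k$ forms $(Az)_i-(Az)_k$, and replace each new variable by a difference of two variables. The resulting forms, in $O(k)$ variables $z_j$, have a nonnegative integer zero with $z_1>0$. At least $\delta k$ of them are nonzero whenever $z_k\ne Wz_1$.

Give each variable four columns. Let in be a column of $z_1$, and let out be a column of $z_k$. For each form $\sum a_jz_j$, include a *form row* with ones in $a_j+2$ of the columns of $z_j$, for every $j$. A random *check row* has ones in two of the four columns of each variable, chosen uniformly and independently. Include a $1/12$-sample of $\Theta(k)$ check rows.

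If the four entries of $x$ for some variable are unequal, then their six pair sums are not all equal. A random check row then has a $1/6$-spread value, so the sampled values are $1/12$-spread. Otherwise $x$ assigns one value to each $z_j$. Every check row then equals $2\sum z_j$, and a form row differs from this by the value of its form. Both properties follow. ∎

We now run $k$ robust amplifiers in series on a grid of side $O(k)$.

**Lemma 10 (A costly constant grid).** *There are disjoint sets $U,V$ of size $O(k)$, and types with supplies and with neighborhoods in $U\cup V$, such that:*

1. *one type, the* key, *has supply one, is adjacent to all of $V$, and is not adjacent to some $u^\circ\in U$;*
2. *the full supply gives all pairs in $U\times V$ the same count;*
3. *any selection of fewer than $W^k$ nodes that includes the key gives $\delta_2$-spread counts on $U\times V$.*

*Proof.* Let $\Xi$ be a $1/6$-sample of size $O(k)$ of the uniform distribution on $\{0,1\}^k$. Every nonconstant affine function is $1/3$-spread on $\Xi$. Let $U=U_1\cup U_2$ consist of two copies of $\Xi$, and let $V=V_1\cup V_2$ consist of two copies of the set of rows of $D$.

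For each $i\le k$ and each column $j$ of $D$, create a type $x_{ij}$. It is adjacent to $\zeta\in U_1$ when $\zeta_i=1$, and to $v\in V_1$ when $D_{vj}=1$. Write $x_i=(x_{ij})_j$, and call its two distinguished types $\mathrm{in}_i$ and $\mathrm{out}_i$.

Create types $s_1,\dots,s_k$, and a key $\mathrm{out}_0$ adjacent to all of $V$. For $1\le i\le k$, make $\mathrm{in}_i$, $\mathrm{out}_{i-1}$ and $s_i$ adjacent to all of $V_2$. Make $\zeta\in U_2$ adjacent to $\mathrm{in}_i$ if $\zeta_i=1$, and to $\mathrm{out}_{i-1}$ and $s_i$ otherwise. Any node of $U_1$ can serve as $u^\circ$.

Finally, add filler types. There is one with neighborhood $\{\zeta\}\cup V_1$ for each $\zeta\in U_1$, one with neighborhood $U_2\cup V_2$, and one for each single pair in $U_1\times V_2$ or $U_2\times V_1$.

The counts in row $\zeta$ of $U_1\times V_1$ are a constant plus the entries of $D\sum_i\zeta_ix_i$. The counts on $U_2\times V_2$ are a constant plus $\sum_i\zeta_i(\mathrm{in}_i-\mathrm{out}_{i-1}-s_i)$.

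For the supplies, let each $x_i$ in turn be a multiple of the vector in Lemma 9, large enough that $\mathrm{in}_i\ge\mathrm{out}_{i-1}$. Let $s_i$ be the difference. The fillers can then raise all counts to a common value.

A selection as in property 3 must violate some equation $\mathrm{in}_i=\mathrm{out}_{i-1}+s_i$ or $\mathrm{out}_i=W\mathrm{in}_i$. In the first case, the counts on $U_2\times V_2$ are $1/3$-spread. In the second, $\sum_i\zeta_i(\mathrm{out}_i-W\mathrm{in}_i)\neq0$ for at least a third of the rows of $U_1\times V_1$, and each such row is $\delta_1$-spread. So $\delta_2=\delta_1/12$ works. ∎

The last step hides the predictive signal in the keys of many grids. A few keys carry little signal, and many keys bring noise that only an enormous subset can cancel.

*Proof of Theorem 2.* Let $\eta=\varepsilon/3$. Take $K$ disjoint copies of the types in Lemma 10, where $K$ is a large constant depending on $\varepsilon$.

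A random *left tuple* is $u=(J,u_1,\dots,u_K)$, where $J$ is uniform in $[K]$, $u_J=u^\circ$, and the other coordinates are independent and uniform in $U$. A random *right tuple* $v$ is uniform in $V^K$. Encode each coordinate by its indicator vector, so that tuples have dimension $O(Kk)$. Take $\eta$-samples of $\lfloor n/3\rfloor$ left tuples and $n-2\lfloor n/3\rfloor$ right tuples. By (B), this is possible with $k=\Omega_\varepsilon(n)$.

The core has two nodes $u^-,u^+$ for each left tuple and one node for each right tuple. In copy $j$, a node has the adjacencies of its $j$th coordinate. In addition, $u^+$ is adjacent to the key of copy $J$. The left nodes form one training clique and the right nodes another, so candidates have no common neighbors in the core. The pairs $\{u^+,v\}$ are positive and the pairs $\{u^-,v\}$ are negative.

Fix $S$, and let $\mathcal K$ be the set of copies whose key is in $S$. The score of $\{u^-,v\}$ is $Z=\sum_jc_j(u_j,v_j)$, where $c_j$ is the count in copy $j$. The score of $\{u^+,v\}$ is $Z+\mathbf 1[J\in\mathcal K]$. For $S=F$, the value $Z$ is constant, so $\mathrm{acc}(F)=1$.

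In general, the accuracy would be exactly $1/2$ without the indicator. The indicator gains one half when the independent negative scores $Z$ or $Z+1$, and gains nothing otherwise. Hence, with probabilities taken over the samples,
$$\mathrm{acc}(S)\le\tfrac12+\Pr[J\in\mathcal K]\cdot\max_z\Pr[Z=z].$$

Suppose that $|S|<W^k$. If $|\mathcal K|\le\eta K$, the first factor is at most $2\eta$. Otherwise, consider the distributions before sampling. Given $J$, the terms of $Z$ are independent, and at least $\eta K-1$ of them are $\delta_2$-spread. By (C), each value of $Z$ has probability at most $\eta$ once $K$ is large. For either tuple fixed, the event $Z=z$ is a slab in the other. Passing to the two samples in turn therefore bounds the second factor by $3\eta$.

Finally, $W^k=k^{(1/2+o(1))k^2}>n^{cn^2}$ for some $c=c(\varepsilon)>0$. ∎

## 4 Jaccard similarity analysis

We will build a network in which every nearly optimal subset encodes a solution of a Diophantine system. Each multiplier in the system will occupy its own range of scores, so a constant gap in accuracy calls for a bounded number of multipliers. We reduce to two by packing several products into the digits of one. This device comes from Glivický and Pudlák [7] and Bogart et al. [5].

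**Lemma 11 (Two multipliers).** *Fix a computable $g$. For each $n\ge2$ there is a system of $O(\log n)$ equations in $O(\log n)$ nonnegative integer variables, including $o,p,q,t,y$. Each equation is either* linear, *equating two sums with at most four variables in total (repeats counted), or a* product *$z=\mu v$ with $\mu\in\{p,q\}$. Moreover:*

1. *some solution has $o=1$ and $q>p\ge1$;*
2. *every solution with $o=1$ has $y>g(n)$;*
3. *for each $\mu$ there is a product $z_\mu=\mu t$, and the linear equations with $o=1$ already imply $t=n$ and $z_\mu=n\mu$.*

*Proof.* Apply (D) to $\{(t,y):y>g(t)\}$. Move negative terms across the equation, write $o$ for the constant one, and name the intermediate values. This gives a fixed system of linear equations and equations $v_av_b=v_c$ in variables $v_1,\dots,v_{k-1}$, which include $o,t,y$. Let $v_k$ be their sum. Add variables $p,q,u_{ab}$ and require, for $a,b\le k$,
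$$q=\sum_{a}v_ap^{a-1},\qquad qv_b=\sum_au_{ab}p^{a-1},\qquad u_{ab}<p.$$
Horner's rule, partial sums and equations $u_{ab}+o+s_{ab}=p$ put these conditions in the permitted form.

When $o=1$, they give $v_k^2p^{k-1}\le qv_k<p^k$. So $v_av_b\le v_k^2<p$, and uniqueness of base-$p$ digits gives $u_{ab}=v_av_b$. Conversely, any $p>v_k^2$ meets the conditions, and then $q>p$. We may thus replace each equation $v_av_b=v_c$ by $u_{ab}=v_c$.

Finally, impose $t=no$ and $z_\mu=n\mu$ by doubling and adding, and include the products $z_\mu=\mu t$. ∎

**Accuracy as overlap of intervals.** Let the candidates form a matching, and let all other core pairs be training edges. The two ends of a candidate then have the same $\nu=n-2$ core neighbors.

A *probe* is a triple $(A,B,B')$ of disjoint sets of types. It occupies one positive and one negative candidate. Types in $A$ are adjacent to all four endpoints. Types in $B$ are adjacent to one end of each candidate, and types in $B'$ to one end of the negative. No other type is adjacent to these nodes. Writing $x(A)=\sum_{\tau\in A}x_\tau$, we associate with the probe the interval
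$$I=\left[\frac{x(B)}{\nu+x(A)},\ \frac{x(B)+x(B')}{\nu+x(A)}\right].$$
Its positive scores $1/(1+\min I)$ and its negative scores $1/(1+\max I)$.

Let $H$ equal $1$, $\frac12$ and $0$ on positive, zero and negative numbers. For two independent uniform probes with intervals $I$ and $I'$, symmetry gives
$$\mathrm{acc}(S)=\tfrac12+\tfrac12\mathbb E[\omega],\qquad \omega=H(\max I'-\min I)+H(\max I-\min I')-1. \tag{1}$$
We always have $\omega\le1$, with equality if one interval meets the interior of the other. If the intervals are disjoint, or both are single points, then $\omega=0$.

We want intervals that cluster when the equations hold and scatter when they fail. We obtain them from random combinations of equations, as in probabilistically checkable proofs [2].

*Proof of Theorem 3.* Take the system of Lemma 11, and add the linear equation $v=v$ for each variable $v$. Let $s=O(\log n)$ bound the numbers of variables and equations. For a small absolute constant $\eta$, put
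$$T=\lceil1/\eta\rceil,\quad\gamma=\frac{\eta}{sT},\quad R=\Big\lceil\frac1{\gamma\eta^2}\Big\rceil,\quad K=\Big\lceil\frac{(4Rs+2Ts+2)^2}{\eta}\Big\rceil.$$
Each variable gets $K$ types, its *copies*. There are six further types, $a_\mu,b_\mu,c_\mu$ for $\mu\in\{p,q\}$.

*Probes.* A random *$\mu$-probe* starts with $A=\{a_\mu\}$ and $B=\{b_\mu\}$. It is completed by the following independent uniform choices.

1. For each linear equation, repeat $R$ times: draw a copy for each term, choose one side of the equation, and add the copies on that side to $B$.
2. For each product $z=\mu v$, choose $\xi\in[T]$. Draw $\xi$ copies of $v$ for $A$ and $\xi$ copies of $z$ for $B$.
3. Draw two copies of $o$ to form $B'$.

Condition on no copy being drawn twice, which changes any probability by at most $\eta$. Encode probes by the indicator vectors of their three sets, and take an $\eta$-sample of $M=(\log n)^{O(1)}$ probes for each $\mu$. The frequency of any slab is then within $2\eta$ of its probability in the unconditioned experiment, where repeated draws count with multiplicity.

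Add $3M$ duplicates of each of two *anchor* probes. Both have $A=B'=\emptyset$. The first has $B=\{c_p\}$, and in the second $B$ consists of $c_p$, $c_q$ and all copies of $o$. Each anchor now has weight $3/8$ and each sampled family has weight $1/8$. The probes use $32M\le n$ core nodes for large $n$.

*The whole fringe.* Fix a solution as in Lemma 11(1), and mark its values by stars. Each copy of $v$ has supply $v^*$. Under $F$, step 1 always contributes the same amount $\Lambda$ to $x(B)$. Choose the remaining supplies to be
$$a_\mu=\Lambda,\quad b_\mu=\mu^*(\nu+\Lambda)-\Lambda-1,\quad c_p=\nu p^*,\quad c_q=\nu(q^*-p^*)-K.$$
These are nonnegative for large $n$.

The anchors are the points $p^*$ and $q^*$. Each $\mu$-probe has $x(B)=\mu^*(\nu+x(A))-1$ and $x(B')=2$. Its interval thus has midpoint $\mu^*$ and positive radius at most $1/\nu$. Therefore $\mathbb E[\omega]=2\left(\frac1{64}+\frac6{64}\right)$, and (1) gives $\mathrm{acc}(F)=39/64$.

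*Small subsets.* Let $|S|\le g(n)$. Copies of $o$ have supply one, so $\theta\in I$ implies
$$0\le\theta(\nu+x(A))-x(B)\le2. \tag{2}$$
For fixed $S$ and $\theta$, this is a slab in the encoding of the probe. All constants in the terms $O(\eta)$ below are absolute.

Suppose first that independently drawn copies violate some linear equation with probability at least $\gamma$. Its $R$ repetitions contribute independent $\gamma/2$-spread terms to $x(B)$. Given all other choices, (2) confines their sum to at most three integers. By (C), every real $\theta$ lies in at most an $O(\eta)$ fraction of the sampled intervals. Two intervals meet only if one contains the left endpoint of the other, and two anchors always have $\omega=0$. Hence $\mathbb E[\omega]\le O(\eta)$.

We may now assume that every linear equation holds with probability above $1-\gamma$. The equation $v=v$ shows that more than a $1-\gamma$ fraction of the copies of $v$ share one multiplicity $\bar v$. Since $5\gamma<1$, a union bound shows that the values $\bar v$ satisfy all the linear equations. If $\bar o=0$, then all but an $O(\eta)$ fraction of the intervals are points, and again $\mathbb E[\omega]\le O(\eta)$.

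The remaining case is $\bar o=1$. Since $\bar y\le|S|\le g(n)$, the values $\bar v$ violate some product. The anchors are distinct multiples of $1/\nu$, because $S$ contains a copy of $o$. Say that an anchor $\theta$ *matches* $\mu$ if $\theta=\bar\mu$ and all products with multiplier $\mu$ hold. At most one of the four combinations of an anchor and a multiplier is a match.

If $\theta$ does not match $\mu$, then some product $z=\mu v$ has $|\bar z-\theta\bar v|\ge1$. For $\theta=\bar\mu$, take a violated product. For $\theta\ne\bar\mu$, Lemma 11(3) gives
$$|\bar z_\mu-\theta\bar t\,|=n|\bar\mu-\theta|\ge n/\nu>1.$$
Replacing the multiplicities drawn in step 2 by their majority values changes the outcome with probability at most $2Ts\gamma=2\eta$. After this replacement, and given all other choices, at most three values of that product's $\xi$ satisfy (2). So only an $O(\eta)$ fraction of the $\mu$-probes contain $\theta$.

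Pairs of sampled probes contribute at most $4/64$ to $\mathbb E[\omega]$, and a match contributes at most $6/64$. All other pairs contribute $O(\eta)$. In every case, (1) gives
$$\mathrm{acc}(S)\le 37/64+O(\eta),$$
which is at most $0.579$ for small $\eta$. ∎

## 5 Discussion

The closest work on link prediction is that of Benson and Kleinberg [4], and we know of no earlier worst-case bounds on the saturation point. Waniek et al. [14] and Zhou et al. [15] prove NP-hardness for editing edges so as to hide links from similarity scores. Our obstruction applies regardless of running time, since the small subset does not exist.

Theorem 1 builds on the ill-conditioned matrices of Alon and Vũ [1], who extended a construction of Håstad [8] and applied it to indecomposable regular hypergraphs. That problem has one constraint per vertex and the answer $n^{(1/2+o(1))n}$, and Lemma 7 is a form of their result. Here there is one constraint per pair, but a fringe node can contribute only a clique of pairs, so an arbitrary matrix of order $\binom n2$ cannot be used. Bounds of the form $n^{\Omega(n^2)}$ are known for the weights of quadratic threshold functions [10]; see also [3]. There the pairs index the variables rather than the constraints, and the function must be represented exactly. Our results give the leading constant in the clique setting, and show that the order of the exponent survives when almost half of the comparisons may be wrong.

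The saturation bounds are unchanged if ties count as errors. Proposition 4 and Lemma 5 do not depend on the treatment of ties. In Theorems 1 and 2, no positive ties a negative under $F$. In Theorem 3, the only such ties are among duplicates of an anchor, and these occur for every subset.

Our examples have enormous fringes and very small relative differences between scores, so they do not conflict with the early saturation seen in data. They show that a useful guarantee needs assumptions beyond the size of the core. They also rely on keeping or dropping whole nodes. By Carathéodory's theorem, $\binom n2$ fringe nodes with nonnegative real weights can reproduce every common-neighbor count. With $\binom{n+1}2$ weighted nodes we can reproduce the degrees too, and hence every Jaccard score. Reweighting therefore reduces an uncomputable requirement to a quadratic one.

We have not optimized the constant $0.03$. We also do not know whether Jaccard saturation has a computable bound when the whole fringe predicts perfectly, or when the core is sparse.
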